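# Online performance bounds for linear architectures closed under Optimistic Policy Iteration

Claude

*Autonomous unpublished manuscript*

Scherrer and Thiery (2010) bound the asymptotic loss of Optimistic Policy Iteration by $2\gamma\epsilon/(1-\gamma)^2$, for any weights, when every update is approximated within $\epsilon$ in max norm. Such accuracy is normally obtained from a simulator (Lattimore et al., 2020). We ask whether an architecture that can represent the updates is also enough for a learner that has to explore.

For finite discounted problems and linear architectures, we prove that exact representation gives polynomial sample complexity in two cases: when optimal actions are unique, and under a condition on the features that always holds with two actions. For approximate representation and a positive action gap, we prove a performance bound proportional to the condition number of the features. A lower bound with exponentially many actions shows that this factor cannot be removed.

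**Setting** Consider a finite Markov decision process with rewards $r(s,a)\in[0,1]$, discount factor $0<\gamma<1$, initial state $s_0$ and at most $A$ actions per state. Write $H=1/(1-\gamma)$ and $B_\pi Q=r+\gamma P_\pi Q$. The architecture $\mathcal F$ consists of the functions $Q_\theta=\phi^\top\theta$, $\theta\in\mathbb R^d$, where $\|\phi(s,a)\|_2\le1$. Its condition number $C\geq 1$ satisfies $\|\theta\|_2\le C\|Q_\theta\|_\infty$ for all $\theta$.

Let $\pi_\theta$ be the stationary policy that is greedy for $Q_\theta$. Ties go to the lexicographically largest feature vector, then to the first action. Let $\Pi$ be the set of these policies. For weights $\lambda_n\ge0$ that sum to one, the *closure error* is

$$\epsilon=\sup_\theta\inf_{\theta'}\Big\|\sum_{n\ge1}\lambda_n(B_{\pi_\theta})^nQ_\theta-Q_{\theta'}\Big\|_\infty .$$

An *online learner* knows $d,\gamma,C$ and $A$, and sees the features of a state only when it visits that state. It can either act in the current state or restart from $s_0$. It returns a deterministic policy $\pi$, whose *loss* is $V^*(s_0)-V^\pi(s_0)$.

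We use two alternative conditions.

- **(U)** Every state has a unique optimal action.
- **(S)** There are polytopes $K_c$, no two of which have parallel edges, such that each set $\operatorname{conv}\{\phi(s,a)\}_a$ is a translate of a finite Minkowski sum $\sum_c g_c(s)K_c$ with $g_c(s)\ge0$.

Condition (S) holds for all features when $A=2$: take one segment per direction. For any $A$, it holds when no two states have parallel nonzero differences $\phi(s,a)-\phi(s,a')$.

Below, $\eta,\delta\in(0,1)$, and $\tilde O$ hides powers of $\log(2dHCA/(\eta\delta))$.

**Theorem 1 (Structure of a closed architecture)**

*Assume $\epsilon=0$ for some weights, and let $\mathcal R_\pi=(I-\gamma P_\pi)\mathcal F$. For each $\pi\in\Pi$, some optimal policy $\pi^*\in\Pi$ satisfies $\mathcal R_{\pi^*}=\mathcal R_\pi$. Under (U), the Bellman errors of all functions of $\mathcal F$ lie in one space of dimension $d$. Under (U) or (S),*

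$$Q^*-B_\pi Q^*\in\mathcal R_\mu\qquad\text{for all }\pi,\mu\in\Pi. \tag{1}$$

**Theorem 2 (Online learning under exact closure)**

*Assume $\epsilon=0$ for some weights, and either (U) or (S). There is an online learner that uses $\tilde O(d^4H^7/\eta^2)$ transitions and has loss at most $\eta$ with probability at least $1-\delta$.*

This bound depends neither on the number of states nor on an action gap, and the learner does not know the weights. Theorems 1 and 2 use closure only through the property $Q^\pi\in\mathcal F$ for $\pi\in\Pi$. They therefore also cover architectures closed under Policy Iteration.

**Theorem 3 (Online performance bound under approximate closure)**

*Assume that in every state the best action beats the others by at least $\Delta\in(0,1]$ for $Q^*$. There is an online learner that uses $\tilde O(d^4C^2H^5/\eta^2)$ transitions and has loss at most $\eta$ with probability at least $1-\delta$, provided that, for an absolute constant $c_0$,*

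$$\eta\ \ge\ c_0\,d\log(2dCH/\eta)\,\frac{CH^5}{\Delta}\,\epsilon .$$

**Theorem 4 (The factor $C$ is needed)**

*Let $L\ge4$ be an integer, let $0<\epsilon_0\le1$, and let the weights be supported on $n>L$. There is a family of problems with*

$$\epsilon\le\epsilon_0,\quad d=O(L^2),\quad H=2L,\quad \log A=O(L),\quad C=O(L/\epsilon_0),\quad \Delta=1/96,$$

*such that every online learner using at most $2^{L-3}$ transitions has, on one of them, loss at least $1/96$ with probability at least $3/4$.*

Taking $\epsilon_0$ to be a large negative power of $L$ shows that, for any $a>0$, the factor $C$ in the condition of Theorem 3 cannot be replaced by $C^{1-a}$ times a polynomial in $d,H,1/\Delta$ and $\log A$.

**Earlier work** The closest results concern episodic problems with one parameter vector per stage. Zanette et al. (2020) assume closure under the one-step Bellman operator. Polynomial-time algorithms are now known under that assumption (Golowich and Moitra, 2024; arXiv:2612.08768). Weisz et al. (2023) assume that the values of *all* policies are linear. Linearity of $Q^*$ alone is not enough, even with a constant gap (Wang et al., 2021). To our knowledge, there is no earlier online guarantee that requires linear values only from stationary greedy policies.

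Our learner follows the optimistic elimination of Jiang et al. (2017) and Du et al. (2021). From Weisz et al. we borrow the ideas of a fixed reference policy and of a consistency test that restricts the parameters. Their result that all-policy realizability gives a linear model once indifferent states are skipped is the nearest precursor of Theorem 1. Theorem 4 adapts the construction of Wang et al., to which we add a state that tests the learner's parameter.

**Two examples and the limits of the results** Our hypotheses imply neither of the two assumptions above. Consider the following problem, in which termination means moving to an absorbing state with zero reward and zero feature.

- States $y$ and $y'$ each have two terminal actions, with (reward, feature) equal to $(1,e_1)$ and $(0,0)$.
- State $x$ has one action, with feature $e_2$, which leads to $y'$.
- States $s_1$ and $s_2$ each have one action, with feature $e_3$. The first leads to $x$. The second leads to $y$ with probability $\gamma$ and otherwise terminates.

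All other rewards are zero. Policies of $\Pi$ treat $y$ and $y'$ alike, so $\epsilon=0$ for weights supported on $n\ge3$. Both (U) and (S) hold. However, $\mathcal F$ is not closed under one Bellman step, and it does not contain the value of a policy that treats $y$ and $y'$ differently.

Now give $x$ two more terminal actions, $(\gamma,\gamma e_1)$ and $(0,0)$. We still have $\epsilon=0$, but Equation 1 fails for $\mu=\pi_{(-1,-1,0)}$ and $\pi=\pi_{(-1,1,0)}$. Indeed, every function of $\mathcal R_\mu$ takes equal values at $s_1$ and $s_2$, whereas $Q^*-B_\pi Q^*$ takes the values $0$ and $\gamma^2$.

We have not determined whether Theorem 2 holds when both (U) and (S) fail. Our bounds count samples, and we do not claim computational efficiency.

## Proofs

**Notations and plan** The proofs share the following objects.

- $(Pg)(s,a)=\sum_{s'}P(s'|s,a)g(s')$, for a function $g$ of the state.
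- $b(Q)=Q-r-\gamma P\max_aQ(\cdot,a)$ is the Bellman error. It satisfies $\|Q-Q^*\|_\infty\le H\|b(Q)\|_\infty$.
- $U_\pi=\sum_n\lambda_n(B_\pi)^n$, and $\operatorname{dist}$ is the max-norm distance.
- Each nonzero difference $\phi(s,a)-\phi(s,a')$ is normal to a hyperplane through the origin. These hyperplanes divide $\mathbb R^d$ into open cones, called *cells*.

The policy $\pi_\theta$ is constant on each cell. Every $\pi_\theta$ is the policy of a cell, namely the one containing $\theta+(\alpha,\alpha^2,\dots,\alpha^d)$ for small $\alpha>0$.

We first show that $\mathcal R_\pi$ does not change along a path of improving moves between cells, which gives Theorem 1. Equation 1 then yields linear constraints on the optimal parameter that can be estimated from trajectories.

**Removing the weights:** Let $\pi\in\Pi$. Write $U_\pi Q=U_\pi0+GQ$, where $G=\sum_n\lambda_n(\gamma P_\pi)^n$ has norm at most $\gamma$. For $\theta$ in a cell of $\pi$ and every $t>0$,

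$$\operatorname{dist}(U_\pi0+tGQ_\theta,\mathcal F)\le\epsilon .$$

Dividing by $t$ and letting $t\to\infty$ gives $GQ_\theta\in\mathcal F$. The cell is open, so $G\mathcal F\subseteq\mathcal F$. Since $Q^\pi=\sum_{j\geq0}G^jU_\pi0$, we obtain

$$\operatorname{dist}(U_\pi Q,\mathcal F)\le\epsilon\ \ \text{for all }Q\in\mathcal F,\qquad \operatorname{dist}(Q^\pi,\mathcal F)\le H\epsilon. \tag{2}$$

Until the end of the proof of Theorem 2, we have $\epsilon=0$. We write $Q^\pi=Q_{w_\pi}$ for $\pi\in\Pi$.

**Crossing a facet:** Let two cells, with policies $\pi$ and $\pi'$, share a facet. Let its normal $u$ point into the second cell. Take a point of the facet that lies on no other hyperplane. Both policies are greedy there, so

$$\phi(s,\pi'(s))-\phi(s,\pi(s))=g(s)\,u$$

for some function $g$, which we call the *jump*. Greediness in the second cell gives $g\ge0$. If $g=0$, then $\pi'=\pi$. For all $\theta$,

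$$(I-\gamma P_\pi)Q_\theta-(I-\gamma P_{\pi'})Q_\theta=\gamma(u^\top\theta)Pg. \tag{3}$$

The spaces $\mathcal R_\pi$ and $\mathcal R_{\pi'}$ both have dimension $d$. Equation 3 therefore gives

$$Pg\in\mathcal R_\pi\iff\mathcal R_\pi=\mathcal R_{\pi'}\iff Pg\in\mathcal R_{\pi'}. \tag{4}$$

Taking $\theta=w_\pi$ in Equation 3, and using $(I-\gamma P_\pi)Q^\pi=r=(I-\gamma P_{\pi'})Q^{\pi'}$, we get

$$(I-\gamma P_{\pi'})(Q^{\pi'}-Q^\pi)=\gamma(u^\top w_\pi)Pg. \tag{5}$$

Call the crossing *improving* if $u^\top w_\pi>0$. The left side of Equation 5 belongs to $\mathcal R_{\pi'}$, so an improving crossing satisfies the three properties in Equation 4. Equation 5 also gives $Q^{\pi'}\ge Q^\pi$, and hence $V^{\pi'}\ge V^\pi+(u^\top w_\pi)g$.

**A path to an optimal policy:** Start in any cell, with policy $\pi$. If $w_\pi$ is in the closure of the cell, then $\pi$ is greedy for $Q^\pi$ and is optimal. Otherwise $w_\pi$ violates one of the facet inequalities of the cell. We cross that facet, which is an improving crossing, and repeat.

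A nonzero jump strictly improves the policy. A zero jump keeps the policy and reduces the number of hyperplanes that strictly separate the cell from $w_\pi$. The path therefore ends, at an optimal policy. Along it, $\mathcal R_\pi$ is constant and contains $Pg$ for every jump $g$.

This proves the first claim of Theorem 1. It also shows that $Q^*=Q_{w^*}$ for some $w^*$.

**Conclusion of the proof of Theorem 1** Under (U), all paths end at the same policy, so all the spaces $\mathcal R_\pi$ coincide. For $Q\in\mathcal F$ and $\pi\in\Pi$, this common space contains

$$Q-B_\pi Q=(I-\gamma P_\pi)(Q-Q^\pi).$$

This proves both claims under (U).

Now assume (S), and discard the indices with $g_c=0$. In a cell, $\theta$ has a unique maximizer $p_c$ on each $K_c$. Up to a translation that depends only on $s$, we have $\phi(s,\pi(s))=\sum_cg_c(s)p_c$. When a facet is crossed, $p_c$ can only move along an edge parallel to $u$. By (S), at most one $p_c$ moves, and the jump is then a nonzero multiple of $g_c$.

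We claim that the properties in Equation 4 hold at *every* facet with $u^\top w^*\ne0$. This is clear for a zero jump, so suppose that $p_c$ moves. On one side of the facet, $p_c$ does not maximize $w^*$ on $K_c$. Let $\pi$ be the policy on that side, and follow the improving path from there. Its last policy is greedy for $Q^*$, so its vertex does maximize $w^*$ on $K_c$. Hence $p_c$ moves somewhere along the path, and $Pg_c\in\mathcal R_\pi$. The claim follows.

Fix $\mu\in\Pi$, take $\theta$ in a cell of $\mu$, and consider the line $\theta+tw^*$, $t\in\mathbb R$. It meets only hyperplanes with $u^\top w^*\ne0$. For $\theta$ outside finitely many proper subspaces, it meets them one at a time. By the claim, $\mathcal R_\mu$ contains $Pg$ for every jump $g$ on this line.

The vertex $p_c$ maximizes $w^*$ on $K_c$ as $t\to+\infty$ and minimizes it as $t\to-\infty$. Thus $Pg_c\in\mathcal R_\mu$ whenever $w^*$ is not constant on $K_c$. Finally, if $\pi\in\Pi$ has vertices $p_c$, then

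$$Q^*-B_\pi Q^*=\gamma\sum_c\Big(\max_{p\in K_c}p^\top w^*-p_c^\top w^*\Big)Pg_c .$$

The coefficient vanishes when $w^*$ is constant on $K_c$, and Equation 1 follows. ∎

**The learner:** Fix $\mu\in\Pi$ and set

$$R=2CH,\qquad\tau=\frac{\eta}{30K},\qquad\rho=\frac{\tau}{20C^2H^2},\qquad D=d\log_2\Big(1+\frac{16K^2H^2}{\rho^2}\Big),$$

where $K$ is the least positive integer such that $K>2D$. Thus $K=O(d\log(2dCH/\eta))$. Let $T=\lceil H\log(R/\tau)\rceil$, so that $\gamma^TR\le\tau$.

The learner runs at most $K$ rounds, each with $m$ trajectories of length $T$. Write $\hat E_k[f]$ for the average of $\sum_{t<T}\gamma^tf(s_t,a_t,s_{t+1})$ over the trajectories of round $k$. Define

$$
\begin{aligned}
e_k(\pi,w)&=\hat E_k\big[Q_w(s,a)-r(s,a)-\gamma Q_w(s',\pi(s'))\big],\\
x_k&=\hat E_k\big[\phi(s,a)-\gamma\phi(s',\mu(s'))\big].
\end{aligned}
$$

In round $k$, a vector $w$ with $\|w\|_2\le R$ is *admissible* if it passes two tests:

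1. $|e_i(\pi_w,w)|\le\tau$ for all $i<k$.
2. For each $j<k$, some $v$ with $\|v\|_2\le RH$ satisfies $|e_i(\pi_j,w)-x_i^\top v|\le\tau$ for all $i\le j$.

The admissible set is compact. The learner picks an admissible $w_k$ that maximizes $\max_aQ_w(s_0,a)$, and runs $\pi_k=\pi_{w_k}$. If $e_k(\pi_k,w_k)\le\eta/2$, it stops and returns $\pi_k$. It returns $\mu$ if it runs out of rounds or of admissible vectors.

**The optimal parameter stays admissible:** We use Pollard's inequality (Györfi et al., 2002, Theorem 9.1). Consider a class of functions with values in an interval of length $M$, whose empirical $L^1$ covering number at scale $t/8$ is at most $\mathcal N$. With $m$ independent, identically distributed samples, the probability that some empirical mean deviates by more than $t$ is at most $8\mathcal N e^{-mt^2/(128M^2)}$.

Given the past, the trajectories of a round are independent and identically distributed. For $\pi\in\Pi$ and $\|Q_v\|_\infty\le H^2$, the quantity $e_k(\pi,w^*)-x_k^\top v$ is an average of terms bounded by $3H^3$. Counting cells shows that $\Pi$ has at most $(mTA^2+1)^d$ restrictions to any $mT$ states. The functions $Q_v$ have a max-norm $t$-net of size $(1+2H^2/t)^d$.

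We can therefore take $m=\tilde O(dH^6/\tau^2)$ so that the following holds with probability at least $1-\delta$: in every round, all these quantities and $\hat E_k[r]$ are within $\tau/2$ of their conditional means. We work on this event.

By Equation 1, for each $\pi\in\Pi$ there is a vector $v$ with

$$Q^*-B_\pi Q^*=(I-\gamma P_\mu)Q_v .$$

It satisfies $\|Q_v\|_\infty\le H^2$, and $e_k(\pi,w^*)-x_k^\top v$ has mean zero. For $\pi=\pi_{w^*}$ we have $v=0$. So $w^*$ always passes both tests.

The terms of $e_k(\pi_k,w_k)$ telescope, which gives

$$e_k(\pi_k,w_k)\ \ge\ \max_aQ_{w_k}(s_0,a)-V^{\pi_k}(s_0)-\tfrac32\tau. \tag{6}$$

Since $w^*$ is admissible, the first term on the right is at least $V^*(s_0)$. If the stopping test succeeds, the loss is thus at most $\eta$.

**An upper bound on the number of new directions:** Let $y_1,y_2,\dots$ be at most $K$ vectors of $\mathbb R^d$, each of norm at most $4H\sqrt K$. Call an index $k$ *old* if

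$$\Big\|y_k-\sum_{i<k}c_iy_i\Big\|_2\le\rho\quad\text{for some }c\text{ with }\|c\|_1\le\sqrt K. \tag{7}$$

The usual determinant argument shows that all but at most $D$ indices are old. Let $\Sigma_k=\rho^2I+\sum_{i<k}y_iy_i^\top$ and $c_i=y_i^\top\Sigma_k^{-1}y_k$. The remainder in Equation 7 is $\xi=\rho^2\Sigma_k^{-1}y_k$, and

$$\|c\|_2^2+\|\xi\|_2^2/\rho^2=y_k^\top\Sigma_k^{-1}y_k .$$

If this number is at most one, $k$ is old. Otherwise $\det\Sigma_{k+1}>2\det\Sigma_k$. Over the whole sequence, the determinant grows by a factor of at most $2^D$.

**Conclusion of the proof of Theorem 2** Suppose that the stopping test fails in all $K$ rounds. More than $D$ indices are old for the sequence $(x_k)$. For each of them, take the coefficients from Equation 7 and define the affine function

$$Z_k(w)=e_k(\pi_k,w)-\sum_{i<k}c_ie_i(\pi_k,w).$$

Its gradient $z_k$ has norm at most $4H\sqrt K$. Test 1 and the failed stopping test give $Z_k(w_k)\ge\eta/2-\sqrt K\tau$. On the other hand, any $w$ that passes test 2 for $j=k$ satisfies

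$$|Z_k(w)|\le(1+\sqrt K)\tau+\rho RH\le3\sqrt K\tau .$$

This applies to $w^*$ and to every $w_l$ with $l>k$. Therefore

$$z_k^\top(w_k-w^*)\ge\eta/2-4\sqrt K\tau,\qquad|z_k^\top(w_l-w^*)|\le6\sqrt K\tau\quad(l>k). \tag{8}$$

There are more than $D$ vectors $z_k$, so some index $l$ is old for this second sequence. Equations 7 and 8 give

$$\eta/2-4\sqrt K\tau\le z_l^\top(w_l-w^*)\le6K\tau+2R\rho\le7K\tau .$$

Hence $\eta/2\le11K\tau=11\eta/30$, a contradiction. The learner therefore stops, after at most $KmT=\tilde O(d^4H^7/\eta^2)$ transitions. ∎

**Scaling down a Bellman error:** We now allow $\epsilon>0$, and put $\kappa=6H^2\epsilon$. We show that for every $Q\in\mathcal F$ and $t\in[0,1]$, some $Q^{(t)}\in\mathcal F$ satisfies

$$\|b(Q^{(t)})-t\,b(Q)\|_\infty\le\kappa. \tag{9}$$

The set of $t$ for which this holds contains $1$. It is closed, because $b$ is continuous and Equation 9 bounds $Q^{(t)}$. It suffices to show that if it contains $t>0$, it contains $(1-\alpha)t$ for all small $\alpha>0$.

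Restrict each state to the actions that are greedy for $Q^{(t)}$. Keep each discarded pair as a separate one-action state, so that the set of pairs is unchanged. Let $Q^\circ$ and $b^\circ$ be the optimal value function and the Bellman error of this restricted problem.

In the restricted problem, every $F\in\mathcal F$ has a greedy policy in $\Pi$: take the policy of $Q^{(t)}+\alpha F$ for small $\alpha$. By Equation 2, Optimistic Policy Iteration can thus be run on it with iterates in $\mathcal F$ and errors at most $\epsilon$. By the theorem of Scherrer and Thiery (2010), whose proof allows zero weights, the policies of this run satisfy

$$\limsup_{k\to\infty}\|Q^\circ-Q^{\pi_k}\|_\infty\le2\gamma H^2\epsilon .$$

With Equation 2, this gives $\tilde Q\in\mathcal F$ within $3H^2\epsilon$ of $Q^\circ$. In particular, $\|b^\circ(\tilde Q)\|_\infty\le\kappa$.

For small $\alpha$, the function $(1-\alpha)Q^{(t)}+\alpha\tilde Q$ attains its maximum in each state at a retained action. Therefore

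$$b\big((1-\alpha)Q^{(t)}+\alpha\tilde Q\big)=(1-\alpha)\,b(Q^{(t)})+\alpha\,b^\circ(\tilde Q).$$

The right side is within $\kappa$ of $(1-\alpha)t\,b(Q)$, which proves Equation 9.

**Conclusion of the proof of Theorem 3** For a suitable $c_0$, the hypothesis gives $480CH^5\epsilon/\Delta\le\tau$. In particular, $H\kappa\le\min(\tau/2,\Delta/8)$. Equation 9 with $t=0$ provides $w^*$ such that

$$\|b(Q_{w^*})\|_\infty\le\kappa,\qquad\|Q_{w^*}-Q^*\|_\infty\le H\kappa,\qquad\|w^*\|_2\le R .$$

Let $\|w\|_2\le R$, so that $\|b(Q_w)\|_\infty\le5CH$. Apply Equation 9 to $Q_w$ with $t=\Delta/(40CH^2)$. Both $Q^{(t)}$ and $Q_{w^*}$ are within $\Delta/4$ of $Q^*$, so $\pi^*$ is greedy for both. Define $v(w)$ by $Q_{v(w)}=(Q^{(t)}-Q_{w^*})/t$. Then

$$\|v(w)\|_2\le20C^2H^2,\qquad\|b(Q_w)-(I-\gamma P_{\pi^*})Q_{v(w)}\|_\infty\le2\kappa/t\le\tau/H. \tag{10}$$

Run the learner with test 1 only. Each $e_k(\pi_w,w)$ is an average of terms that are bounded by $5CH^2$ and $2H$-Lipschitz in $w$. With $m=\tilde O(dC^2H^4/\tau^2)$ and probability at least $1-\delta$, all these quantities and all $\hat E_k[r]$ are within $\tau/2$ of their conditional means.

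On this event $w^*$ stays admissible. By Equation 6, the loss is at most $\eta/2+2\tau\le\eta$ if the stopping test succeeds.

Let $y_k$ be the conditional mean of $\hat E_k[\phi(s,a)-\gamma\phi(s',\pi^*(s'))]$. Equation 10 gives $|e_i(\pi_w,w)-y_i^\top v(w)|\le2\tau$. Within $K$ rounds, some index $k$ is old for $(y_k)$. At that round, test 1 and Equation 7 give

$$e_k(\pi_k,w_k)\le2\tau+3\sqrt K\tau+\tau<\eta/2,$$

so the learner stops. It has used at most $KmT=\tilde O(d^4C^2H^5/\eta^2)$ transitions. ∎

**The hard problems:** Let $N=2^L$, $q=400L$ and $\gamma=1-1/(2L)$. Hoeffding's inequality for random sign vectors gives unit vectors $u_0,\dots,u_N\in\mathbb R^q$ with $|u_i^\top u_j|\le1/10$ for $i\ne j$. Put $v_i=(\sqrt{1/6},\sqrt{5/6}\,u_i)$ and $k_{ij}=v_i^\top v_j$. Then $k_{ii}=1$, and $1/12\le k_{ij}\le1/4$ for $i\ne j$.

The feature space has $L$ blocks $\mathbb R^{q+1}$ and one more coordinate, with unit vector $e$. We write $v^{(h)}$ for $v$ placed in block $h$. For $l\in\{1,\dots,N\}$, the problem $\mathcal M_l$ is defined as follows.

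- The states are the pairs $(h,i)$ with $1\le h\le L$ and $0\le i\le N$, a test state $f$, and the absorbing terminal state. The initial state is $(1,0)$.
- In $(h,i)$ one can *quit*, which has feature $0$ and terminates. One can also play any $j\in\{1,\dots,N\}\setminus\{i\}$. Action $l$ is available in $(h,l)$ as well.
- Action $j$ has feature $k_{ij}(v_j^{(h)}-\epsilon_0e)$. If $h<L$, it leads to $(h+1,j)$ with probability $k_{ij}$. If $h=L$, it leads to $f$ with probability $k_{ij}k_{jl}$. Otherwise it terminates.
- All actions of $f$ terminate. The action *collect* has feature $e$ and reward $1$, the only nonzero reward. The others have features $\pm Mp^{(h)}$, where $M=2\sqrt q/\epsilon_0$, $1\le h\le L$, and $p$ ranges over an orthonormal basis of $v_l^\perp$.

Write block $h$ of $\theta$ as $a_hv_l+p_h$, with $p_h\perp v_l$. If $\|Q_\theta\|_\infty\le1$, the actions of $f$ and action $l$ in $(h,l)$ give $|\theta^\top e|\le1$, $\|p_h\|_2\le1$ and $|a_h|\le2$. Dividing all features by $M$ therefore gives $\|\phi\|_2\le1$ and $C=M\sqrt{1+5L}=O(L/\epsilon_0)$. This does not change $\mathcal F$, and we compute with the undivided features.

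**An upper bound on their closure error:** All trajectories terminate within $L+1$ steps, so $U_\pi Q=Q^\pi$ for $Q\in\mathcal F$. Let $\theta$ lie in a cell, with policy $\pi$.

If $\pi$ does not collect, then $Q^\pi$ is the indicator of the action *collect*. It is within $\epsilon_0$ of $Q_e$.

If $\pi$ collects, we can rescale $\theta$ so that $\theta^\top e=1$, and then $\|p_h\|_2\le\epsilon_0/2$. In state $(h,i)$, action $l$ scores $k_{il}(a_h-\epsilon_0)$. An action $j\ne l$ scores at most $k_{ij}(a_hk_{jl}-\epsilon_0/2)$. This is negative when $a_h<2\epsilon_0$. Otherwise it is at most

$$(a_h-2\epsilon_0)/16<(a_h-\epsilon_0)/12\le k_{il}(a_h-\epsilon_0).$$

Hence all states of layer $h$ play $l$ if $a_h>\epsilon_0$, and all of them quit if $a_h<\epsilon_0$. Backward induction gives

$$Q^\pi((h,i),j)=c_hk_{ij}k_{jl},\qquad c_L=\gamma,\qquad c_h=\gamma c_{h+1}\mathbf 1\{a_{h+1}>\epsilon_0\}.$$

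So $Q^\pi$ is within $\epsilon_0$ of $Q_w$ for $w=e+\sum_hc_hv_l^{(h)}$. This proves $\epsilon\le\epsilon_0$.

For the policy that always plays $l$ and then collects, $c_h\ge\gamma^L\ge1/2$. Its action beats every other by at least $\frac12(\frac1{12}-\frac1{16})=\frac1{96}$. This policy is therefore optimal, and we can take $\Delta=1/96$.

**Conclusion of the proof of Theorem 4** Let $\mathcal M_0$ be the same layered problem, except that no state $(h,i)$ offers action $i$ and all actions of layer $L$ terminate. Runs of a learner on $\mathcal M_0$ and on $\mathcal M_l$ can be coupled to agree until it plays $l$ or reaches layer $L$.

Suppose that the learner uses at most $J=2^{L-3}$ transitions. On $\mathcal M_0$, it reaches layer $L$ with probability at most $J4^{1-L}$. It names at most $J+1$ actions, counting the one that its returned policy takes in $s_0$.

Draw $l$ uniformly. By the coupling, the policy returned on $\mathcal M_l$ plays $l$ in $s_0$ with probability at most

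$$J4^{1-L}+\frac{J+1}{N}\le\frac14 .$$

The same bound thus holds for some fixed $l$. Any other action in $s_0$ causes a loss of at least $1/96$. ∎
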